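# A Short Proof that SUPER\* is Near-Optimal Under a Community Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conference peer review, the order in which submissions are listed affects which of them attract bids. Fiez, Shah and Ratliff (2020) proposed the SUPER\* algorithm for choosing this order. Their main theorem says that, under a noisy community model, SUPER\* is within $0.0001$ of optimal while three common baselines fall far behind. We give a short, self-contained proof of the full theorem. It never determines the orderings that SUPER\* selects, and needs only two exchanges of a pair of papers and a count of the papers left without bids. The same proof covers the noiseless model, and a small extension removes the logarithmic factor from the bound for one baseline.

## 1 Introduction

A bidding platform must show each arriving reviewer a list of papers, and reviewers favor the top of that list (Cabanac and Preuss, 2013). The platform wants the top positions for two purposes: (i) to collect bids on papers that lack them, and (ii) to display papers that suit the reviewer.

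Fiez, Shah and Ratliff (2020), henceforth FSR, formalized this trade-off and designed SUPER\* to manage it. Their analysis culminates in a global guarantee for reviewers and papers that form noisy communities (their Theorem 4). Their proofs of this theorem and its noiseless counterpart use eight lemmas, four properties of the policies, and two counting claims. Much of that work identifies the policy of SUPER\* and compares it with the baselines position by position.

Neither task is necessary. We measure every algorithm against one upper bound on the gain. A good ordering merely has to be *available* to SUPER\*, and a baseline merely has to make one detectable mistake often enough.

### 1.1 Our contributions

**A short proof of the main theorem (Section 4.2, Appendix A.3).** We prove all four parts over the full range of parameters, with explicit constants. The main steps of FSR are replaced as follows.

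| Algorithm | Argument of FSR | Argument here |
|---|---|---|
| SUPER\* | Solve each step by cases, then track the bids by induction | Compare with the sorted list after one exchange |
| SIM, RAND | Estimate the mean square root of a binomial variable | Count papers without a bid |
| BID | Select $\lfloor d/4\rfloor$ reviewers, split the papers into five classes, and pass through an auxiliary algorithm | Group reviewers by arrival rank within their community, and make one exchange |

**The local results (Section 4.1, Appendices A.1 and A.2).** We also prove the remaining theorems of FSR. Their local lower bounds, which took seven lemmas, follow from one calculation with no divisibility cases.

**A sharper bound (Appendix B).** We improve the gap between SUPER\* and BID from order $\lambda d/\log^2 d$ to order $\lambda d$, where $d$ is the number of papers and $\lambda$ is the trade-off parameter.

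### 1.2 Related Work

The closest work is FSR, and we know of no other proof of their theorems. The model, the algorithm and Theorems 1–4 are theirs. Several ingredients that we derive again also come from their proofs:

- facts (F1)–(F3) in Appendix A.3;
- bounding the optimum by maximizing the two parts of the gain separately;
- the idea of promoting a paper without bids;
- the distributions of the bid counts under the baselines;
- up to a small change, the instances used for Theorem 2.

Our contribution is the shorter route from these ingredients to the theorems, particularly Lemmas 2 and 4.

Bounding a greedy step by the value of another available action is a standard technique, used for example in submodular welfare maximization (Lehmann, Lehmann and Nisan, 2006). Our exchanges are those behind the rearrangement inequality (Hardy, Littlewood and Pólya, 1934). Counting papers without bids is the familiar count of empty bins.

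Other work on bidding has different aims. Meir et al. (2021) design a market-inspired scheme, and Rozencweig et al. (2023) measure the effects of order and demand experimentally.

## 2 Problem Formulation

There are $d\ge2$ papers and $n\ge2$ reviewers, with similarities $S_{i,j}\in[0,1]$. Reviewers arrive once each, in an arbitrary fixed order, and are numbered in that order. Reviewer $i$ is shown a permutation $\pi_i$, where $\pi_i(j)$ is the position of paper $j$. We write $[k]=\{1,\dots,k\}$, and $\log$ has base two.

**Reviewer bidding model.** Reviewer $i$ bids on paper $j$ with probability $f(\pi_i(j),S_{i,j})$, independently of other bids. Let $g_{i,j}$ count the bids on $j$ by the first $i$ reviewers, and let $g_j=g_{n,j}$.

**Gain function (objective).** Given $\lambda\ge0$, a paper-side gain $\gamma_p$ and a reviewer-side gain $\gamma_r$, the aim is to maximize the expectation of
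$$
\mathcal G=\sum_{j}\gamma_p(g_j)+\lambda\sum_{i,j}\gamma_r(\pi_i(j),S_{i,j}).
$$
The *immediate gain* of a reviewer is the amount that the reviewer's visit adds to this quantity. Section 3 and Theorem 1 allow arbitrary gain functions. Elsewhere,
$$
\gamma_p(x)=\sqrt x,\qquad \gamma_r(k,x)=(2^x-1)\,w_k,\qquad w_k=\frac1{\log(k+1)}.
$$

**Baselines.**

- **RAND** draws an independent uniform permutation for each reviewer.
- **SIM** sorts by decreasing similarity, and then by increasing number of bids.
- **BID** sorts by increasing number of bids, and then by decreasing similarity.

Remaining ties are resolved at random.

## 3 Algorithm

When reviewer $i$ arrives, SUPER\* receives a heuristic estimate $h_{i,j}\ge0$ of the future bids on each paper $j$, with $h_{n,j}=0$. It forms the weights
$$
W_{j,k}=f(k,S_{i,j})\big(\gamma_p(g_{i-1,j}+h_{i,j}+1)-\gamma_p(g_{i-1,j}+h_{i,j})\big)+\lambda\gamma_r(k,S_{i,j}).
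$$
It then solves the assignment problem $\max_\pi\sum_jW_{j,\pi(j)}$ and displays any maximizer. The *zero heuristic* sets every $h_{i,j}$ to $0$.

## 4 Theoretical Results

The theorems are numbered as in FSR, with their unspecified constants made explicit. All proofs are in Appendix A.

### 4.1 Local Optimality

**Theorem 1.** *After any history, SUPER\* with zero heuristic maximizes the expected immediate gain. With any heuristic, its ordering for the last reviewer maximizes the conditional expectation of $\mathcal G$.*

The baselines have no such guarantee.

**Theorem 2.** *Let $f(k,x)=xw_k$, $d\ge2$ and $\lambda\ge0$. In the worst case over similarities and histories, the expected gain from the last reviewer falls below its maximum by at least*

*(a) $d/(60\log^2d)$ for SIM;*

*(b) $\max\{1,\lambda\}\,d/(60\log^2d)$ for BID;*

*(c) $\max\{1,\lambda\}\,d/(60\log^2d)$ for RAND.*

### 4.2 Global Optimality Under a Community Model

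Let $m,q\ge2$, $n=d=mq$ and $s\in[0.01,1]$. Partition the reviewers and papers arbitrarily into $m$ communities, each with $q$ reviewers and $q$ papers. A reviewer's *own* papers are those in the same community, and the others are *foreign*. The bidding function is
$$
f(k,x)=\mathbf 1\{k=1\}\,\mathbf 1\{x>s/2\}.
$$
In both models below, SUPER\* uses the zero heuristic and $\lambda\ge0$ is arbitrary.

**Noiseless community model.** Own papers have similarity $s$, and foreign papers have similarity $0$.

**Theorem 3.** *In the noiseless model:*

*(a) SUPER\* is optimal;*

*(b) SIM is optimal;*

*(c) BID is suboptimal by at least $\lambda d/(1500\log^2d)$;*

*(d) RAND is suboptimal by at least $d/8$.*

**Noisy community model.** Own papers have similarity $s-\nu_{i,j}$, and foreign papers have similarity $\nu_{i,j}$, where the $\nu_{i,j}$ are independent and uniform on $(0,\xi)$. As in FSR, expectations include this noise.

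**Theorem 4 (main theorem).** *In the noisy model with $0<\xi\le(1+\lambda)^{-1}e^{-ed}$:*

*(a) the expected gain of SUPER\* is within $0.0001$ of the optimum;*

*(b) it exceeds that of SIM by at least $d/9$;*

*(c) it exceeds that of BID by at least $\lambda d/(2000\log^2d)$;*

*(d) it exceeds that of RAND by at least $d/9$.*

## 5 Discussion

The proof shows why a greedy rule succeeds in the community model. After every possible history, some ordering nearly attains a bound on the immediate gain that does not depend on the history. Planning ahead therefore has almost no value. The argument uses the distribution of the noise only for SIM, so parts (a) and (c) of Theorem 4 hold for every realization.

The argument does rely on reviewers bidding only at the top position. It would be interesting to find a comparable global bound for the bidding function of Theorem 2.

## Appendix A: Proofs

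The sequence $w_k$ decreases from $w_1=1$, and
$$
w_a-w_b=\frac{\log\frac{b+1}{a+1}}{\log(a+1)\,\log(b+1)}.\tag{1}
$$
The proof of the main theorem does not use Section A.2.

### A.1 Proof of Theorem 1: Local Optimality of SUPER\*

This is the calculation of FSR. At position $k$, paper $j$ contributes $\lambda\gamma_r(k,S_{i,j})$ to the immediate gain. With probability $f(k,S_{i,j})$ it also contributes $\gamma_p(g_{i-1,j}+1)-\gamma_p(g_{i-1,j})$. When $h_i=0$, the expected immediate gain is therefore $\sum_jW_{j,\pi(j)}$, which SUPER\* maximizes. For the last reviewer, $h_n=0$ and the rest of $\mathcal G$ is fixed by the history. ∎

### A.2 Proof of Theorem 2: Suboptimality of Baselines for Final Reviewer

**Bounding the expected gain.** The expected immediate gain is $\sum_j\alpha_jw_{\pi(j)}$, where
$$
\alpha_j=S_{n,j}\big(\sqrt{g_{n-1,j}+1}-\sqrt{g_{n-1,j}}\big)+\lambda(2^{S_{n,j}}-1).
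$$
Let $\ell=\lfloor d/2\rfloor\ge d/3$. Suppose $\ell$ *good* papers have weight $\alpha+\beta$, with $\beta>0$, and the others have weight $\alpha$. Let $A$ be the mean of $w_1,\dots,w_\ell$ and $B$ the mean of $w_{\ell+1},\dots,w_d$. By monotonicity and (1),
$$
\ell(A-B)\ge\sum_{k=1}^\ell(w_k-w_{k+\ell})\ge\sum_{k=1}^\ell(w_k-w_{2k})\ge\frac{\ell\log(3/2)}{2\log^2d}\ge\frac{d}{12\log^2d},
$$
where we used $k+1\le d$ and $2k+1\le d^2$.

Apart from the constant $\alpha\sum_kw_k$, listing the good papers first earns $\beta\ell A$. Listing them last earns at most $\beta\ell B$. A uniform ordering earns on average $\beta\ell(\ell A+(d-\ell)B)/d\le\beta\ell(A+B)/2$. Each of the last two choices thus loses at least $\beta d/(24\log^2d)$.

**Construction.** Give the first reviewer similarity $1/2$ with every paper, and give reviewers $2,\dots,n-1$ similarity $0$. Every vector of bid counts in $\{0,1\}^d$ then occurs with positive probability before the last arrival.

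For (a), let $(S_{n,j},g_{n-1,j})$ be $(1-\varepsilon,0)$ for good papers and $(1,1)$ for the others. SIM lists the good papers last. Since $\beta\to2-\sqrt2$ as $\varepsilon\downarrow0$, a small $\varepsilon>0$ gives $\beta\ge2/5$.

For (b) and (c), use $(1,1)$ for good papers and $(0,0)$ for the others. BID lists the good papers last, and $\beta=\sqrt2-1+\lambda\ge\frac25\max\{1,\lambda\}$. ∎

### A.3 Proof of Theorems 3 and 4: Community Model Results

#### A.3.1 Notation and Preliminaries

Set $\xi=0$ in the noiseless model. In both models, own similarities lie in $[s-\xi,s]$ and foreign similarities lie in $[0,\xi]$. Since $d\ge4$, we have $\xi\le e^{-4e}<2\cdot10^{-5}$.

Let $u_{i,j}=2^{S_{i,j}}-1$ be the *value* of paper $j$ to reviewer $i$. Call a paper *fresh* if it has no bid yet. Three facts hold under every algorithm.

- **(F1)** A reviewer bids on the top paper if it is an own paper, and places no other bid. This is because $\xi<s/2$.
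- **(F2)** The values of two own papers differ by at most $1.4\,\xi$. The value of an own paper exceeds that of a foreign paper by at least $0.69(s-2\xi)>1/150$. Both bounds hold because the slope of $2^x$ on $[0,1]$ lies between $0.69$ and $1.4$.
- **(F3)** Every reviewer finds a fresh own paper. Indeed, by (F1) the $q$ own papers have received at most $q-1$ bids.

Let $R_i(\pi)=\sum_ju_{i,j}w_{\pi(j)}$. Exchanging paper $j$ at position $a$ with paper $j'$ at position $b>a$ changes $R_i$ by
$$
(u_{i,j'}-u_{i,j})(w_a-w_b).\tag{2}
$$
Hence sorting by decreasing similarity attains $R_i^*=\max_\pi R_i(\pi)$. For a run of any algorithm, define the *regret* at reviewer $i$ and the overall *shortfall* by
$$
\rho_i=R_i^*-R_i(\pi_i)\ge0,\qquad L=\sum_{i=1}^d(1+\lambda R_i^*)-\mathcal G .
$$
The sum in $L$ does not depend on the algorithm, so comparing gains amounts to comparing shortfalls.

**Lemma 1.** *If $Z$ papers finish without a bid, then $L\ge Z/2+\lambda\sum_i\rho_i\ge0$.*

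*Proof.* By (F1) there are at most $d$ bids. Applying $\sqrt g\le(g+1)/2$ to the $d-Z$ papers with a bid gives $\sum_j\sqrt{g_j}\le d-Z/2$. Substitute this into $L=d-\sum_j\sqrt{g_j}+\lambda\sum_i\rho_i$. ∎

#### A.3.2 Analyzing SUPER\* with Zero Heuristic

**Lemma 2.** *$L^{\mathrm{SUPER}^*}\le1.4\,\lambda\xi(d-1)$.*

*Proof.* When reviewer $i$ arrives, consider the list sorted by decreasing similarity. Its top paper is an own paper. If that paper is not fresh, exchange it with a fresh own paper, which exists by (F3). By (F1), (F2) and (2), the resulting list has immediate gain at least $1+\lambda R_i^*-1.4\,\lambda\xi$. For $i=1$ no exchange is needed, so the last term is absent.

Bids are determined by the list, so by Theorem 1 SUPER\* gains at least as much at each step. Sum over $i$. ∎

#### A.3.3 Suboptimality of SIM and RAND

**Lemma 3.** *$\mathbb E[L]\ge d/8$ for RAND in both models, and for SIM in the noisy model.*

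*Proof.* Fix a paper. The $q$ reviewers of its community independently see it on top, each with the same probability $p$. For RAND, $p=1/d$. For SIM, $p=1/q$, since the top paper is the own paper with the least noise in that reviewer's row. By (F1), the paper gets no bid with probability $(1-p)^q\ge(1-1/q)^q\ge1/4$. Thus $\mathbb E[Z]\ge d/4$, and Lemma 1 applies. ∎

#### A.3.4 Suboptimality of BID

**Lemma 4.** *$L^{\mathrm{BID}}\ge\lambda d/(1500\log^2d)$.*

*Proof.* BID lists the fresh own papers, then the fresh foreign papers, and then the rest. By (F1) and (F3), every reviewer bids on exactly one fresh own paper. The successive reviewers of a community therefore find $q,q-1,\dots,1$ fresh own papers.

Fix $r\in[q-1]$. Exactly $m$ reviewers, one per community, find $r$ fresh own papers. Let $i$ be any of them except the last to arrive. When $i$ arrives, the community of that last reviewer still has at least $r$ fresh papers. Hence, in the list shown to $i$,
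$$
\text{positions } r+1,\dots,2r \text{ hold foreign papers, and } q-r \text{ own papers come later.}\tag{3}
$$
Exchange the paper at position $r+1$ with one of those later own papers. By (2), (F2) and (1),
$$
\rho_i\ge\frac{w_{r+1}-w_{2r+1}}{150}\ge\frac{\log(4/3)}{150\log^2d}\ge\frac1{375\log^2d},
$$
since $\frac{2r+2}{r+2}\ge\frac43$, $\;2r+2\le2q\le d$ and $\log(4/3)>2/5$. As $r$ varies, this covers $(m-1)(q-1)\ge d/4$ distinct reviewers. Apply Lemma 1. ∎

#### A.3.5 Completing the Bounds

**Noiseless model.** Every shortfall is nonnegative by Lemma 1, and $L^{\mathrm{SUPER}^*}=0$ by Lemma 2. This proves (a). SIM attains every $R_i^*$, and by (F3) its tie-breaking puts a fresh own paper on top. Each reviewer thus contributes $1+\lambda R_i^*$, which proves (b). Parts (c) and (d) are Lemmas 4 and 3. This proves Theorem 3. ∎

**Noisy model.** Both $\lambda\xi$ and $\xi$ are at most $e^{-ed}$. The functions $(d-1)e^{-ed}$ and $e^{-ed}\log^2d$ decrease for $d\ge4$. Lemma 2 therefore gives
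$$
L^{\mathrm{SUPER}^*}\le1.4\cdot3e^{-4e}<10^{-4}
\qquad\text{and}\qquad
L^{\mathrm{SUPER}^*}\le1.4\cdot4e^{-4e}\,\frac{\lambda d}{\log^2d}\le\frac{\lambda d}{6000\log^2d}.
$$
The first bound proves (a), since no algorithm has negative shortfall. Together with Lemma 3 it proves (b) and (d), since $d/8-10^{-4}\ge d/9$. The second bound and Lemma 4 prove (c), since $\frac1{1500}-\frac1{6000}=\frac1{2000}$. This proves Theorem 4. ∎

*Remark.* The calculation for part (a) in the full version of FSR ends with the bound $8e^{-4e}\ln4$. This is about $0.00021$, slightly above the stated $0.0001$. The proof above confirms the stated constant.

## Appendix B: Additional Results

### B.1 A Linear Gap for BID

Lemma 4 makes one exchange per reviewer. Making several removes the logarithm.

**Proposition 1.** *Under the assumptions of Theorem 3 or Theorem 4, the gain of SUPER\* exceeds that of BID by at least $10^{-4}\lambda d$.*

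*Proof.* Take $r$ and $i$ as in (3). For each $t\in[\min\{r,q-r\}]$, exchange the paper at position $r+t$ with the $t$-th of the later own papers, whose position is at least $2r+t$. These exchanges are disjoint. We have $\frac{2r+t+1}{r+t+1}\ge\frac43$ and $2r+t+1\le2q$. So by (2), (F2) and (1), each exchange raises $R_i$ by at least $1/(375\log^2(2q))$.

Next, $\sum_{r=1}^{q-1}\min\{r,q-r\}=\lfloor q^2/4\rfloor\ge2q^2/9$. Also $\log^2x\le1.13\,x$ for $x\ge1$, since $(\log^2x)/x$ peaks at $x=e^2$. Using $m-1\ge m/2$, Lemma 1 gives
$$
L^{\mathrm{BID}}\ge\lambda\cdot\frac m2\cdot\frac{2q^2}{9}\cdot\frac1{375\cdot2.26\,q}\ge1.3\cdot10^{-4}\lambda d.
$$
Lemma 2 gives $L^{\mathrm{SUPER}^*}\le0.3\cdot10^{-4}\lambda d$, and the claim follows by subtraction. ∎

The order $\lambda d$ cannot be improved uniformly in $m$ and $q$. In the noiseless model with $q=2$, BID gives every paper one bid and $\rho_i\le R_i^*\le2$, so $L^{\mathrm{BID}}\le2\lambda d$.
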